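# Counting Subclasses to Prove Sauer's Bound for Teaching Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samei, Semukhin, Yang and Zilles showed by algebraic methods that a concept class of recursive teaching dimension $r$ on $m$ instances has at most $\sum_{i=0}^r\binom mi$ concepts. This paper proves their theorem in two short paragraphs, from the definitions, parity and the pigeonhole principle. The proof needs no polynomials, no vector spaces and no induction. The same argument recovers two structural results on classes that meet the bound, and it extends to multi-label classes.

*Keywords:* recursive teaching dimension, Sauer's bound, parity, pigeonhole principle

## 1. Introduction

A concept class of VC-dimension $d$ (Vapnik and Chervonenkis, 1971) on $m$ instances has at most $\Phi_d(m)=\sum_{i=0}^d\binom mi$ members (Sauer, 1972; Shelah, 1972). Samei et al. (2014) proved that this remains true when the VC-dimension is replaced by the *recursive teaching dimension* (RTD) of Zilles et al. (2011). Their theorem is not a special case of Sauer's bound, since classes of RTD 1 can have arbitrarily large VC-dimension.

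Their proof, like the proof of Sauer's bound by Smolensky (1997), shows that monomials of low degree span all functions on the class. Closely related results appear under other names.

- Aharoni and Holzman bounded irredundant families of subcubes by a short linear independence argument (see Ellis, 2011, Proposition 2). It adapts to RTD and gives the simplest earlier proof known to us.
- After complementation, the bound is the hypercube case of a theorem on bootstrap percolation, proven with linear algebra by Balogh et al. (2012).
- Aharoni, Linial and Meshulam (n.d.) give a stronger result on "incompatible families", which are teaching plans: the teaching sets have pairwise distinct shattered subsets. We have seen only the statement of this result.

Hanneke et al. (2026) report that no purely combinatorial proof of the RTD bound is known, and ask whether one exists.

This paper gives a proof by counting. The idea is to count subclasses instead of concepts: each of the $2^{|C|}$ subclasses of $C$ is determined by $\Phi_r(m)$ parity bits. Section 3 contains the entire proof, followed by a comparison with the algebraic arguments and an account of the ideas it borrows. Sections 4 and 5 give further uses of the argument and are not needed for the main result.

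## 2. Preliminaries

Let $X$ be a set of $m$ *instances*. A *concept* is a subset of $X$, and a *concept class* is a set of concepts. The symmetric difference of $A$ and $B$ is written $A\triangle B$.

The *trace* of a concept $c$ on $S\subseteq X$ is $c\cap S$. The set $S$ is a *teaching set* for $c$ in a class $C$ if no other concept of $C$ has the same trace on $S$. We omit the labels of the examples, since $c$ determines them.

A *teaching plan* for a nonempty class $C$ is a sequence $((c_1,S_1),\dots,(c_n,S_n))$ that lists each concept of $C$ once and satisfies
$$c_j\cap S_i\neq c_i\cap S_i\qquad\text{whenever } j>i. \tag{1}$$
Its *order* is $\max_i|S_i|$. The least order of a teaching plan for $C$ is $\mathrm{RTD}(C)$, and a plan of this order is called *optimal*.

## 3. Sauer's bound for RTD by counting subclasses

We can now prove the main result.

**Theorem 1.** (Samei et al., 2014) *Every class $C\subseteq 2^X$ with $\mathrm{RTD}(C)=r$ satisfies $|C|\le\Phi_r(m)$.*

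*Proof.* Suppose $|C|>\Phi_r(m)$. Call a subset of $X$ *small* if it has at most $r$ elements. For each subclass of $C$, record which small sets are contained in an odd number of its concepts. There are $2^{|C|}$ subclasses and at most $2^{\Phi_r(m)}$ records, so two subclasses $A\ne B$ have the same record. Then $D=A\triangle B$ is nonempty, and every small set is contained in an even number of concepts of $D$.

Fix an optimal teaching plan for $C$, and let $c_i$ be its first concept that belongs to $D$. List the traces $c\cap S_i$ for $c\in D$, with repetitions. By (1), $c_i\cap S_i$ occurs exactly once, so we can choose a largest set $T\subseteq S_i$ that occurs an odd number of times. Every proper superset of $T$ occurs an even number of times. Hence $T$ is contained in an odd number of the listed traces, and so in an odd number of concepts of $D$. But $T$ is small, a contradiction. $\square$

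**Remark.** The original proof characterizes teaching sets by polynomials, expands these into monomials, shows by induction along the plan that the monomials span $\mathbf F_2^{|C|}$, and compares dimensions. The Aharoni–Holzman argument shortens this to four steps:

1. Represent each labeled teaching set by a product of factors $x$ and $1-x$.
2. Show that these polynomials are linearly independent, here because their evaluation matrix is triangular.
3. Expand them in the $\Phi_r(m)$ multilinear monomials of degree at most $r$.
4. Invoke the theorem that an independent set is no larger than a spanning set.

The proof above needs no such representation or expansion. It examines a single teaching set, and its only outside fact is the pigeonhole principle.

Its ingredients have algebraic ancestors. Counting the concepts that contain each small set comes from the inclusion-matrix proof of Sauer's bound by Frankl and Pach (1983). In that language, we have shown that the rows of the inclusion matrix are independent over $\mathbf F_2$, which is dual to the spanning statement of Samei et al. Replacing a dimension count over $\mathbf F_2$ by pigeonholing subsets is a standard device, and so is choosing an extremal set with a nonzero coefficient. Our contribution is to combine them on the traces of one teaching set, after which no algebra is needed.

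## 4. Optimal plans for RTD-maximum classes

A class that meets the bound of Theorem 1 is called *RTD-maximum*. Samei et al. (2014, Propositions 11 and 13) used their monomial basis to describe the optimal plans of such classes. In this section we obtain that description by counting.

Say that a class $D$ is *even on* $S$ if every set occurs an even number of times among the traces $c\cap S$, $c\in D$. The two paragraphs of the proof of Theorem 1 establish the following two facts, respectively.

**(A)** If $F\subseteq 2^X$ and $|F|<|C|$, then there is a nonempty $D\subseteq C$ such that every member of $F$ is contained in an even number of concepts of $D$.

**(B)** If every subset of $S$ is contained in an even number of concepts of $D$, then $D$ is even on $S$.

**Proposition 1.** *Let $C$ be RTD-maximum with $\mathrm{RTD}(C)=r$, and let $((c_1,S_1),\dots,(c_n,S_n))$ be an optimal plan. Then every $Y\subseteq X$ of size $r$ appears in the sequence $S_1,\dots,S_n$, and it appears before any proper subset of $Y$ does.*

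*Proof.* Apply (A) to the family of small sets other than $Y$. This family is closed under taking subsets, so by (B) the resulting class $D$ is even on each of its members. Let $c_j$ be the first concept of $D$ in the plan. By (1), $D$ is not even on $S_j$. Hence $S_j=Y$.

For each $x\in Y$, the class $D$ is even on $Y\setminus\{x\}$. So two subsets of $Y$ that differ only in $x$ have multiplicities of equal parity among the traces of $D$ on $Y$. Since $c_j\cap Y$ occurs once, every subset of $Y$ occurs an odd number of times, and thus at least once. If $S_i\subseteq Y$ for some $i<j$, then some concept of $D\subseteq\{c_j,\dots,c_n\}$ therefore agrees with $c_i$ on $S_i$. This contradicts (1). $\square$

## 5. Multi-label classes

In this section a concept is a function $c\colon X\to\{0,\dots,k-1\}$, where $k\ge2$, and its trace on $S$ is its restriction to $S$. Teaching plans, RTD and evenness are defined from traces as before.

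A nonempty set $P$ of functions on $S$ is a *pseudo-cube* if, for all $p\in P$ and $x\in S$, some member of $P$ differs from $p$ exactly at $x$. The *DS dimension* of $C$ (Daniely and Shalev-Shwartz, 2014) is the largest size of a set on which the traces of $C$ include a pseudo-cube. For $k=2$ it is the VC-dimension.

The DS part of the next theorem is the list-size-one case of the main theorem of Hanneke et al. (2026), who prove it by induction and polynomial interpolation. Our choice of a minimal set $S$ follows Frankl and Pach (1983).

**Theorem 2.** *If a multi-label class $C$ has RTD at most $r$, or DS dimension at most $r$, then*
$$|C|\le\sum_{i=0}^r\binom mi(k-1)^i.$$

*Proof.* Identify each concept or trace $c$ with the set of pairs $(x,c(x))$ for which $c(x)\ne0$. Call a set of at most $r$ pairs *small* if its instances are distinct and its labels are nonzero. The sum in the theorem counts the small sets. Suppose $|C|$ exceeds it.

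As in Theorem 1, the pigeonhole principle gives a nonempty $D\subseteq C$ in which every small set is contained in an even number of concepts. This class is even on every $S\subseteq X$ with $|S|\le r$. Otherwise a largest trace on $S$ of odd multiplicity would be a small set contained in an odd number of concepts of $D$.

In any plan for $C$, the first concept of $D$ has a teaching set on which $D$ is not even. Hence $\mathrm{RTD}(C)>r$.

Since its concepts are distinct, $D$ is not even on $X$. Let $S$ be a minimal set on which $D$ is not even, so that $|S|>r$, and let $P$ consist of the traces on $S$ of odd multiplicity. Take $p\in P$ and $x\in S$. As $D$ is even on $S\setminus\{x\}$, the traces that agree with $p$ outside $x$ have even total multiplicity, so a second one of them lies in $P$. Thus $P$ is a pseudo-cube, and the DS dimension of $C$ also exceeds $r$. $\square$

## 6. Conclusions

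Sauer's bound for RTD follows from one use of the pigeonhole principle and the choice of a largest trace of odd multiplicity. The argument also shows why RTD and VC-dimension obey the same bound. A class with more than $\Phi_r(m)$ concepts has a nonempty subclass that is even on every set of at most $r$ instances. In that subclass no concept can be taught with $r$ examples, and some set of more than $r$ instances is shattered.

The proof maps subclasses injectively to families of small sets. It does not give an explicit injection from concepts to small sets, and we do not know whether a proof by shifting exists.
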